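# Blind Round-Robin Minimizes Age to First Order in the Error Probability When Terminals Hear Only Their Own Acknowledgments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Persistent round-robin (RR-P) with Hybrid ARQ (HARQ) is known to nearly minimize the Age of Information (AoI) in large heterogeneous multiaccess networks, but each terminal must be told when its predecessor has finished. This paper studies what is achievable without such a token. We consider $N$ generate-at-will terminals on a collision channel, each of which learns only whether its own transmissions were decoded. The protocol is otherwise arbitrary. If all decoding error probabilities are at most $\varepsilon\le1/2$, and those of first attempts have mean $\bar p$, we prove that the minimum AoI is $\frac N2(1+2\bar p+O(\varepsilon^2))+\frac12$, uniformly in $N$ and in the HARQ scheme. This is attained by blind round-robin (RR-B), which ignores all feedback and never retransmits. For large $N$, losing the token therefore exactly doubles the first-order cost of channel errors. The remainder is sharp: for many identical ARQ terminals with small error probability $p$, the best protocol improves on RR-B by a fraction $\Theta(p^2)$. For identical ARQ terminals with any $p$ and $N$, RR-B is within a factor $4/3$ of optimal and exactly minimizes the median age.

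## I. Introduction

AoI [1] measures how old the latest status available at a destination is. Keeping it small on a shared channel requires each terminal to be served both often and at regular intervals. This is easy to arrange in advance on an error-free channel. With errors, the terminals that need service are random, and only they and the receiver know who they are.

With a central scheduler, the problem is well understood. Kadota *et al.* [2] gave a lower bound and index policies for standard ARQ. Jiang [3] showed that, under two HARQ models and with many terminals, the channel-agnostic RR-P is within a few percent of the best scheduler. That work also observes that RR-P can be decentralized using acknowledgments (ACKs) and a token ring. Token passing requires terminals to receive something besides their own ACKs. This raises the question of how much of the benefit of HARQ survives when they cannot.

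Work on decentralized access has mostly analyzed particular protocols. Kaul and Yates [4] found that ALOHA loses a factor of about $2e$ against scheduling on unreliable channels. Age thresholds reduce this loss [5], [6], and index-based access performs well when short contention slots are available [7]. The closest converses are those of Chen *et al.* [5], which use the sum capacity of the channel, and those of Zhu *et al.* [8], which concern random access without feedback. They do not determine the value of private ACKs. The difficulty is that terminals can signal to each other through deliberate collisions, and can use what they learn to yield or take over slots.

We give a converse that covers all such strategies, and find that the simplest schedule matches it to first order.

**First-order optimality:** For any heterogeneous HARQ channels with error probabilities at most $\varepsilon$, no protocol with private ACKs improves on RR-B by more than a fraction $O(\varepsilon^2)$. A common clock, shared randomness, channel statistics and unlimited memory are all allowed.

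**Value of feedback:** For many identical ARQ terminals with small error probability $p$, public ACKs reduce the AoI of RR-B by a fraction $p+O(p^2)$. Private ACKs reduce it by $\Theta(p^2)$.

**Arbitrary error probability:** For identical ARQ terminals, RR-B is always $4/3$-optimal. It also exactly minimizes the probability that the age exceeds any given threshold up to its median.

The proofs use three earlier ideas: monotone comparison of acknowledgment-based systems, which is standard in contention resolution (see, e.g., [9]); Gladkov's correlation inequality [10]; and Molle's genie, which reveals two participants of each collision [11].

Section II gives the model and Section III the main results. Section IV evaluates the bounds numerically. Three estimates are proved in the appendices.

## II. System Model

There are $N$ terminals and one receiver. Time is slotted, and a terminal can generate a fresh status at will. Let $h_n(t)\ge1$ be the AoI of terminal $n$ at the beginning of slot $t$. It equals $1$ just after a fresh packet is delivered. The average AoI of a protocol $\pi$ is

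$$\bar\Delta_\pi=\limsup_{T\to\infty}\Delta_\pi^{(T)},\qquad \Delta_\pi^{(T)}=\frac1{NT}\sum_{t=1}^T\sum_{n=1}^N\mathbb E[h_n(t)].$$

### A. Status Updates with HARQ

The *type* of a slot is *idle*, *solo* or *collision*, according as zero, one or several terminals transmit. Nothing is decoded or stored in a collision. Idle and collision slots are called *wasted*.

A solo transmission of terminal $n$ fails, conditionally on the past, with probability $g_n(r)$, where $r$ is the number of earlier solo transmissions of the same packet. Each terminal holds one packet and discards it upon delivery. Write

$$p_n=g_n(0),\qquad \bar p=\frac1N\sum_np_n,\qquad \varepsilon=\sup_{n,r}g_n(r).$$

This includes standard ARQ, $g_n(r)=p_n$, and the two models of [3], $g_n(r)=p_n/(r+1)$ and $g_n(r)=p_n\lambda^r$.

### B. Protocols and Problem Formulation

A terminal receives an ACK, without error or delay, exactly when its transmission is decoded. It cannot tell a collision from a decoding failure, and it learns nothing while silent.

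In each slot a terminal stays silent, sends a new packet or repeats its old one. A *protocol* makes this choice an arbitrary function of the terminal's identity, the time, its own past ACKs, and a common random seed independent of the channel. The function may depend on $N$ and all the $g_n$. Let $\bar\Delta^*=\inf_\pi\bar\Delta_\pi$.

**Definition 1.** Under RR-B, terminal $n$ sends a fresh packet in every slot $t\equiv n\pmod N$ and is otherwise silent.

Its inter-delivery times are $N$ times a geometric variable, so the renewal-reward theorem gives

$$\bar\Delta_{\rm RR\text{-}B}=\frac12\sum_{n=1}^N\frac{1+p_n}{1-p_n}+\frac12. \tag{1}$$

All constants implied by $O(\cdot)$ are absolute.

## III. Optimality of RR-B with Private Acknowledgments

### A. AoI Lower Bound

**Theorem 1.** There is an absolute constant $C$ such that, for every $N$, all HARQ channels with $\varepsilon\le1/2$, and every protocol $\pi$,

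$$\bar\Delta_\pi\ge\frac N2\left(1+2\bar p-C\varepsilon^2\right)+\frac12 .$$

The proof shows that the age saved by retransmitting early is lost again through wasted slots and irregular deliveries. We first set up the accounting over a fixed horizon $T$.

*Coins.* The first solo transmission of terminal $n$, and its first one after each delivery, fail according to independent Bernoulli$(p_n)$ *coins*. The value $1$ means failure. Generate the outcomes of all other solo transmissions from independent uniform variables. Given these variables and the seed, the evolution is a function of finitely many independent coins. We condition in this way in the appendices. The estimates there are linear in expectations, so the conditioning can then be removed.

Changing a coin $c$ of terminal $n$ from $0$ to $1$ multiplies the probability of a configuration by $z_c=p_n/(1-p_n)\le z:=2\varepsilon$. In particular, if $Y\ge0$ does not depend on $c$, then

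$$\mathbb E[Y\mathbf 1\{c=1\}]\le z\,\mathbb E[Y\mathbf 1\{c=0\}]. \tag{2}$$

*Rounds.* Cut each terminal's time axis after each of its solo transmissions, except those that fail because of a coin. The resulting intervals are *rounds*. A round carries a coin if it starts in slot $1$ or follows a delivery. It is *double* if it carries a coin equal to $1$, and *single* otherwise. Its *demand*, the number of solos it needs to end, is two or one respectively.

No ACK arrives before a round ends. Hence, throughout a round, the terminal follows a *timetable* of transmission slots that is fixed when the round starts.

For a round occupying slots $a+1,\dots,b$, with its first solo in slot $f$, put

$$x=(f-a)/N,\qquad u=(b-f)/N .$$

Let $\mathcal S$ and $\mathcal D$ be the sets of single and double rounds completed by slot $T$. The *pieces* are these rounds together with each terminal's possibly empty remainder of $[1,T]$. Write the length of a piece as $yN$. Let $Z$ be the number of wasted slots, and define

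$$A=\sum_{\mathcal S}|x-1|,\qquad V=\sum_{\mathcal S}(x-1)^2,\qquad Q=\sum_{\rm pieces}(y-1)^2,$$

$$X=Z+|\mathcal D|+Q,\qquad \mathcal E=\varepsilon\,\mathbb E[A+X]+N .$$

*Shadows.* The *shadow* $M_\tau$ starts in slot $\tau$ with the $N$ rounds then in progress, their timetables and their residual demands. A round follows its timetable while its residual demand is positive, and each solo in the shadow lowers that demand by one. No new round ever starts. Let $M_\tau(t)$ be the set of rounds transmitting in slot $t$ of the shadow. Thus $M_t(t)$ is the real set of transmitters.

**Lemma 1.** Raising the initial demands of a shadow cannot lower any later residual demand or shrink any set of transmitters. If $\tau\le\tau'\le t$, the residual demands at slot $t$ are no larger in $M_\tau$ than in $M_{\tau'}$, and $M_\tau(t)\subseteq M_{\tau'}(t)$.

*Proof.* Suppose two demand vectors satisfy $d\le d'$. Their sets of transmitters are then nested. If a round $\rho$ is solo under $d'$ and $d_\rho=d'_\rho$, it is also solo under $d$. So the order persists. For the second claim, $M_\tau$ agrees with the real system in slot $\tau$. Hence $M_{\tau+1}$ is obtained from it by adding at most one round, that is, by raising a demand from zero. ∎

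Gladkov's inequality [10, Theorem 2.1] states the following. Partition a finite cube with a product measure into $U,C_1,\dots,C_N,B$, so that each $U\cup C_n$ is increasing. Then

$$\Pr(U)\Pr(B)\ge\sum_{m<n}\Pr(C_m)\Pr(C_n).$$

The case $N=2$ is the Harris inequality: increasing events are nonnegatively correlated.

**Lemma 2.** Let $E_1,\dots,E_N$ be increasing events of finitely many independent bits. Let $s_n$ be the probability that only $E_n$ occurs, and put $\sigma=\sum_ns_n$ and $s_*=\max_ns_n$. Then

$$\sigma-s_*\le\frac{1-\sigma}{\sqrt2},\qquad \sum_n\frac{s_n}{\max\{\Pr(E_n),1/2\}}\le1. \tag{3}$$

*Proof.* Let $U$ be the event that at least two $E_n$ occur, and $B$ the event that none does. Gladkov's inequality gives

$$\sigma(\sigma-s_*)\le\sigma^2-\sum_ns_n^2\le2\Pr(U)\Pr(B)\le(1-\sigma)^2/2. \tag{4}$$

This implies the first claim.

For an index $n$, put $\alpha=\Pr(E_n)$ and $\beta=\Pr(\bigcup_{m\ne n}E_m)$. By the Harris inequality, $s_n\le\alpha(1-\beta)$ and $\sigma-s_n\le\beta(1-\alpha)$. If $\alpha\ge1/2$ for some $n$, the sum in (3) is at most $1-\beta+2\beta(1-\alpha)\le1$.

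Otherwise we must show $\sigma\le1/2$. If $\sigma>1/2$, then (4) gives $s_*>1/4$. For the maximizing index this forces $\beta<1/2$. Hence $\sigma\le\alpha+\beta-2\alpha\beta<1/2$, a contradiction. ∎

Fix $\eta=1/4000$ and $W=\lceil(1-\eta)N\rceil$. A real collision in slot $t$ is a *jam on* the round $\rho$ if $M_\tau(t)=\{\rho\}$ for some $\tau\in(t-W,t]$. By Lemma 1, this $\rho$ is unique. Let $J\le Z$ be the number of jams.

**Lemma 3.** There is an absolute $\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$,

$$\mathbb E\sum_{\mathcal D}(0.58-u^2)_+\le\mathbb E[0.411Z+0.98V+0.151J]+O(\mathcal E), \tag{5}$$

$$\mathbb E\sum_{\mathcal D}\mathbf 1\{uN<W\}\le\mathbb E[1.39Z-0.39J]+O(\mathcal E), \tag{6}$$

$$\mathbb E\sum_{\mathcal D:\,uN\ge W}(1-u^2)_+\le0.003\,\mathbb E[Z]+O(\mathcal E). \tag{7}$$

*Proof.* See Appendices A, B and C, respectively. ∎

*Proof of Theorem 1.* A piece of length $\ell$ contributes at least $\ell(\ell+1)/2$ to the total age. We have $\sum y=T$, and there are at most $T-Z-|\mathcal D|+N$ pieces. Using $y^2=(y-1)^2+2y-1$, we obtain

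$$\Delta_\pi^{(T)}\ge\frac N2\left(1+\frac{\mathbb E[X]-N}T\right)+\frac12 .$$

It therefore suffices to prove

$$\mathbb E[X]\ge2\bar pT-O(\varepsilon^2T+N). \tag{8}$$

We may assume $\varepsilon\le\varepsilon_0$ and $\mathbb E[X]\le2\varepsilon T$, since (8) is trivial otherwise.

First we count the double rounds. Terminal $n$ has at least $T/N-\sum|y-1|$ pieces, the sum being over its own pieces. Over all terminals, $\sum|y-1|\le A+X+N$. A round without a coin follows two consecutive failed solos of its terminal, so the expected number of such rounds is at most $\varepsilon^2T$. Each coin used by terminal $n$ equals $1$ with probability $p_n$. Hence

$$\mathbb E|\mathcal D|\ge\bar pT-O(\mathcal E+\varepsilon^3T). \tag{9}$$

Next, a double round has $y=x+u$, so

$$(y-1)^2\ge1-(1-u^2)_+-2|x-1|.$$

Its value of $x$ does not depend on its coin, so (2) gives $\mathbb E\sum_{\mathcal D}|x-1|\le z\mathbb E[A]$. With $G=\sum_{\mathcal D}(1-u^2)_+$, it follows that

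$$\mathbb E[X]\ge2\,\mathbb E|\mathcal D|+\mathbb E[Z+V-G]-O(\mathcal E). \tag{10}$$

Finally, $(1-u^2)_+\le(0.58-u^2)_++0.42$. Adding (5), (7) and $0.42$ times (6) gives

$$\mathbb E[G]\le\mathbb E[0.9978Z+0.98V-0.0128J]+O(\mathcal E).$$

Together with (9) and (10), this yields

$$\mathbb E[X]\ge2\bar pT+0.02\,\mathbb E[V]-O(\mathcal E+\varepsilon^3T).$$

By Cauchy–Schwarz, $\mathcal E\le\varepsilon\sqrt{T\,\mathbb E[V]}+2\varepsilon^2T+N$. The square-root term is absorbed by $0.02\,\mathbb E[V]$ at a cost of $O(\varepsilon^2T)$. This proves (8). ∎

### B. Achievable AoI

**Theorem 2.** For every $N$ and all HARQ channels with $\varepsilon\le1/2$, both $\bar\Delta^*$ and $\bar\Delta_{\rm RR\text{-}B}$ equal

$$\frac N2\left(1+2\bar p+O(\varepsilon^2)\right)+\frac12 .$$

For identical ARQ terminals with error probability $p\le1/2$,

$$\liminf_{N\to\infty}\frac{\bar\Delta_{\rm RR\text{-}B}-\bar\Delta^*}{N/2}\ge\left(\frac4e-1\right)p^2-O(p^3).$$

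*Proof.* The first claim follows from Theorem 1 and (1).

For the second, let $m=\lceil p^{-2}\rceil$ and divide the terminals into $\lceil N/m\rceil$ groups of size at most $m$. A frame has $P=N+\lceil N/m\rceil$ slots. Each group receives one dedicated slot per member, followed by one shared slot. A terminal uses the shared slot exactly when its last two dedicated transmissions failed. All packets are fresh.

These events are independent across terminals and have probability $p^2$. A shared transmission therefore succeeds with probability at least

$$s=(1-p)(1-p^2)^{m-1}=1/e-O(p).$$

Let $Y$ count the consecutive frames, ending with the current one, in which a given terminal delivers nothing. Then $\Pr(Y\ge1)\le p-p^2s$, $\Pr(Y\ge2)\le p^2-p^2s$, and $\Pr(Y\ge k)\le p^k$. In the $i$th slot after its shared slot, the terminal's age is at most $m+YP+i$. Hence

$$\bar\Delta^*\le\frac P2\left(\frac{1+p}{1-p}-4p^2s\right)+m+\frac12 .$$

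Since $P/N\to1+1/m\le1+p^2$, the claim follows. ∎

**Remark 1.** Under either HARQ model of [3], the mean number of attempts per delivery is $\mu_n=1+p_n+O(\varepsilon^2)$. By [3, Lemma 3 and Theorem 1], the AoI of RR-P and of the best central scheduler, divided by $N/2$, lies asymptotically between $(\frac1N\sum_n\sqrt{\mu_n})^2$ and $\frac1N\sum_n\mu_n$. Both equal $1+\bar p+O(\varepsilon^2)$. Theorem 2 shows that the coefficient of $\bar p$ becomes exactly $2$ without the token, however strong the combining gain is.

### C. $4/3$-Optimality for Every Error Probability

Consider identical ARQ terminals with error probability $p\in(0,1)$. Let $k$ be the least integer with $p^k\le1/2$, and put $v=p^k$. On $[0,k]$, let $F$ interpolate the points $(j,p^j)$ linearly. Beyond $k$, let $F$ decrease with slope $-(1-p)/2$ until it reaches zero, where it stays. This function is convex.

**Theorem 3.** For identical ARQ terminals, every $N$, every protocol, and all integers $t>i\ge0$,

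$$\frac1N\sum_n\Pr(h_n(t)>i)\ge F(i/N). \tag{11}$$

RR-B attains equality for all $i\le kN$, and hence minimizes the median age. Moreover,

$$\bar\Delta^*\ge\frac N2\cdot\frac{(1+p)(1-v)+2v^2}{1-p}+\frac12\ \ge\ \frac34\,\bar\Delta_{\rm RR\text{-}B}. \tag{12}$$

*Proof.* Let $\Psi$ be the inverse of the strictly decreasing part of $F$. It is convex and decreasing on $[0,1]$. For $0\le s\le y$,

$$\Psi\big(y-(1-p)s\big)-\Psi(y)\le\frac{s}{\max\{y,1/2\}}. \tag{13}$$

The bound $2s$ holds because $|\Psi'|\le2/(1-p)$. The bound $s/y$ follows from convexity and $\Psi(py)-\Psi(y)\le1$. To see the last inequality, note that the interpolant of all the points $(p^j,j)$, $j\ge0$, satisfies it with equality and is everywhere at least as steep as $\Psi$.

Here take the rounds to be whole inter-delivery intervals. Lemma 1 applies to arbitrary demands. Condition on the seed and on the history before $\tau=t-i$. The residual demands are then independent geometric variables, each an increasing function of independent failure bits. By Lemma 1, the events that the individual rounds transmit in a given slot of $M_\tau$ are increasing in these bits.

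Let $y_n$ be the probability that the round of terminal $n$ is unfinished in the shadow before this slot. It bounds the probability that the round transmits. The slot lowers $y_n$ by $(1-p)s_n$, where $s_n$ is the round's solo probability. By (13) and (3), each slot raises $\sum_n\Psi(y_n)$ by at most $1$.

This sum starts at zero. After $i$ slots, Jensen's inequality therefore gives $\frac1N\sum_ny_n\ge F(i/N)$. A round unfinished in the shadow is also unfinished in reality, which proves (11).

Under RR-B, a window of $jN+r$ slots, with $0\le r<N$, gives $r$ terminals $j+1$ attempts and the others $j$. This gives the stated equality.

By convexity, $\sum_{i\ge0}F(i/N)\ge N\int_0^\infty F+\frac12$. Evaluating the integral gives the first inequality in (12). The second follows from (1) and

$$1-v+\frac{2v^2}{1+p}\ge1-v+v^2\ge\frac34.\qquad∎$$

## IV. Numerical Results

The table evaluates (1) and (12) for identical ARQ terminals as $N\to\infty$. The AoI is normalized by the centralized optimum, which is asymptotic to $N/(2(1-p))$ [2].

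| $p$ | 0.1 | 0.3 | 0.5 | 0.7 | 0.9 | $\to1$ |
|---|---|---|---|---|---|---|
| Lower bound (12) | 1.010 | 1.090 | 1.250 | 1.347 | 1.449 | 1.500 |
| RR-B | 1.100 | 1.300 | 1.500 | 1.700 | 1.900 | 2.000 |

By Theorem 2, the second row has the correct slope at $p=0$. The constant $C$ obtained from our proof is large, so Theorem 1 should be read as an expansion in $\varepsilon$ and is not tabulated.

## V. Conclusions

When terminals on a collision channel hear only their own ACKs, RR-B minimizes the AoI to first order in the error probability, for any number of terminals and any heterogeneous HARQ channels. The first-order gain of RR-P over RR-B thus requires information beyond a terminal's own ACKs. For identical ARQ terminals, RR-B remains $4/3$-optimal at every error probability.

The exact optimum at a fixed error probability is not determined here. Our proofs also rely on a terminal being unable to tell a collision from a decoding failure. They do not cover feedback that makes this distinction, or carrier sensing.

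## Appendix A: Proof of (5)

*Regular rounds.* Call a round with a coin and with $f\le T$ *regular* if $f-a\ge W$ and there is no jam on it before $f$. Such a jam exists exactly when, for some $\tau$, the round's first solo in $M_\tau$ precedes $\min\{f,\tau+W\}$. So regularity does not depend on the round's own coin.

An irregular single round has $(x-1)^2\ge\eta^2$ or suffers a jam. By (2), the expected number of irregular double rounds is at most

$$z\,\mathbb E[V/\eta^2+Z]=O(\mathcal E). \tag{14}$$

For a regular round and every $\tau\in(f-W,f]$, its first solo in $M_\tau$ is in slot $f$.

*One shadow slot.* Call $(\tau,t)$ a *retry pair* if slot $t$ is the second solo in $M_\tau$ of some round. Condition on the history before $\tau$. By Lemma 1, the events $\{\rho\in M_\tau(t)\}$ are increasing in the unused coins, so Lemma 2 applies.

The rounds other than the maximizer contribute at most $(1-\sigma)/\sqrt2$ to the probability of a retry pair. The maximizer contributes only if its coin is unused, equals $1$, and its first shadow solo precedes $t$. If that coin were $0$, the round would be silent in slot $t$. By (2), it contributes at most $z(1-s_*)\le2z(1-\sigma)$. Thus, with $\gamma=1/\sqrt2$,

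$$\Pr\big((\tau,t)\text{ is a retry pair}\big)\le(\gamma+2z)\Pr\big(|M_\tau(t)|\ne1\big). \tag{15}$$

*Weights.* Put $\kappa=0.58$ and $\Phi(x)=\min\{x^2,\kappa\}$. A pair $1\le\tau\le t\le T$ has *span* $i=t-\tau+1$ and weight $\Phi(i/N)-\Phi((i-1)/N)$. The total weight is at most $\kappa T$. We bound from below the weight of the pairs at which a given completed round is solo in the shadow.

For $\tau\in(a,b]$, let $\iota(\tau)$ be the slot in which the round ends in $M_\tau$. By Lemma 1, $\iota$ is nondecreasing, and $\iota(b)=b$. Consequently, as $\tau$ decreases from $b$, the span of $(\tau,\iota(\tau))$ starts at $1$ and increases by at most $1$ per step.

Consider a single round that suffers $k$ jams. If some span reaches $\sqrt\kappa N$, then all smaller spans occur, and the weight is at least $\kappa$. Otherwise every value of $\iota$ except $b$ is a jam on the round, so $\iota$ takes at most $k+1$ values. A value taken $\ell$ times gives $\ell$ distinct spans $i$, each of weight $(2i-1)/N^2$, for a total of at least $(\ell/N)^2$. By Cauchy–Schwarz, the round has weight at least $x^2/(k+1)$.

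Now consider a regular double round. Its first solos, for $\tau\in(f-W,f]$, have total weight $\kappa$. The span of its last solo exceeds $W$ at $\tau=f-W+1$, so its last solos contribute at least another $\kappa$. At $\tau=f$ that span is at most $uN+1$. Its retry pairs therefore include every span from $uN+1$ to $W$, and have weight at least $(\kappa-u^2)_+$.

Sum (15) with these weights. Using $T\le Z+|\mathcal S|+2|\mathcal D|+N$ and (14), we get

$$\mathbb E\sum_{\mathcal D}(\kappa-u^2)_+\le(\gamma+2z)\,\mathbb E\Big[\kappa Z+\sum_{\mathcal S}\Big(\kappa-\frac{x^2}{k+1}\Big)_+\Big]+O(\mathcal E).$$

We have $\gamma\kappa<0.4102$ and

$$\min_x\Big[\frac{\gamma x^2}{k+1}+0.98(x-1)^2\Big]=\frac{0.98\gamma}{\gamma+0.98(k+1)} .$$

This minimum exceeds $0.4107$, $0.2598$ and $0.19$ for $k=0,1,2$, respectively. Hence, for every $k\ge0$,

$$\gamma\Big(\kappa-\frac{x^2}{k+1}\Big)_+\le0.98(x-1)^2+0.151k .$$

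Since $\sum_{\mathcal S}k\le J$, and the terms multiplied by $2z$ are $O(\mathcal E)$, this proves (5). ∎

## Appendix B: Proof of (6)

### 1) Coins that have not affected the past

A transmission in slot $j$ is *early* if its round satisfies $j-a<W$. The *guards* of a slot are its two early transmissions with the smallest terminal indices, or all its early transmissions if there are fewer than two.

Let a coin $c$ be used in slot $f$, by a round with $f-a\ge W$. After $f$, its terminal follows a timetable $H_c^0$ if $c=0$, and a timetable $H_c^1$ if $c=1$. Whatever its value, call $c$ *hidden at* $t\in(f,f+W)$ if both of the following hold:

- **(H0)** Each slot of $H_c^0\cap(f,t]$ has two early transmissions by terminals of smaller index.
- **(H1)** Each slot of $H_c^1\cap(f,t)$ has at least two transmissions by other terminals.

The terminal then has no solo in $(f,t)$. None of its transmissions in $(f,t]$ is a guard: this follows from (H0) if $c=0$, and they are not early if $c=1$.

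Suppose we change the values of some coins hidden at $t$. Before slot $t$, this adds transmissions only to collisions, and it changes no guards. Suppose also that no collision before $t$ is left with fewer than two transmitters. Then, by induction over slots, *the past is preserved*: each slot before $t$ keeps its type and its solo sender, and all other terminals act as before through slot $t$.

This condition holds when all the changes are from $0$ to $1$, because every removed transmission leaves two guards behind. By (H1), it also holds when a single coin changes from $1$ to $0$.

Put $\tau(t)=\max\{1,t-W+1\}$, and call the members of $M_{\tau(t)}(t)$ *live at* $t$. By Lemma 1, a slot with two live rounds is not a jam. A coin hidden at $t$ satisfies $a<\tau(t)\le f$. So it is unused before $\tau(t)$, and the set of rounds live at $t$ is increasing in such coins.

### 2) Exposures

A regular double round is *exposed* in the first slot $t\in(f,f+W)$, $t\le T$, in which it transmits and either at most two terminals transmit or there is a jam on it. Every regular round counted in (6) is exposed by slot $b$.

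The round is live at each of its transmissions in $(f,t]$. Otherwise it would have had a second solo in the relevant shadow at an earlier slot. That slot would be a real solo or a jam on it, and would have exposed it sooner.

At exposure, (H1) holds. Call the exposure *counted* if (H0) holds as well.

If (H0) fails, let $j$ be the first slot violating it, and change the coin to $0$. The past before $j$ is preserved, and the terminal's next round now has a guard in slot $j$. A round with a guard either has it in a collision or satisfies $f-a<W$. By (2), the expected number of such rounds is at most $\mathbb E[2Z+(1+z)V/\eta^2]$. Changing the coin back multiplies probabilities by at most $z$, so the expected number of uncounted exposures is $O(\mathcal E)$.

In view of (14), it remains to show that the expected number of counted exposures is at most $\mathbb E[1.39Z-0.39J]$.

### 3) Pure slots

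Fix $t$, and let $\omega$ be a configuration in which slot $t$ is idle. Write $\omega+S$ for the result of raising the coins in $S$ to $1$. Let $L(\omega)$ be the set of coins $c$ that equal $0$ and are hidden at $t$ in $\omega$, and whose round is live at $t$ in $\omega+\{c\}$.

For $S\subseteq L(\omega)$, part 1 shows that the transmitters of slot $t$ in $\omega+S$ are exactly the rounds of $S$, and that all are live. Call slot $t$ *pure* in these configurations. The transmitters identify $S$, so the map $(\omega,S)\mapsto\omega+S$ is injective.

A solo slot with a counted exposure is pure. Indeed, lowering the coin preserves the past and, by (H0), leaves the slot idle.

Suppose next that slot $t$ has two counted exposures, with coins $c$ and $c'$, and is not pure. These two rounds are its only transmitters. We claim that there is a slot $j<t$ of one of two kinds:

1. It has exactly three transmitters, and both exposed rounds are live in it.
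2. It has at least three transmitters and exactly two live rounds, at least one of which is exposed at $t$.

Assume there is no slot of the first kind. Then lowering both coins leaves at least two of the original transmissions in every earlier slot from which one is removed. So the past is preserved. In the resulting configuration $\omega$, slot $t$ is idle and both coins are hidden.

Since the original slot is not pure, we may assume that the round of $c$ is not live at $t$ in $\omega+\{c\}$. Lowering $c'$ can affect other rounds of $M_{\tau(t)}$ only through a slot where the round of $c'$, after its first solo, transmits together with exactly one other round. So the original shadow has such a slot $j<t$.

The live set at $j$ is contained in $M_{\tau(t)}(j)$ by Lemma 1, and contains the round of $c'$ by part 2. That round is not exposed at $j$. Hence slot $j$ has at least three real transmitters and exactly two live rounds. This proves the claim.

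### 4) Charging

Give each slot the balance

$$1.39\cdot\mathbf 1\{\text{wasted}\}-0.39\cdot\mathbf 1\{\text{jam}\}-\#\{\text{counted exposures}\}.$$

To each non-pure slot with two counted exposures, transfer $0.61$ from one slot $j$ given by the claim. This leaves the total balance unchanged.

A paying slot has at least three transmitters and at least two live rounds. So it is not a jam and contains no exposure. Each round is exposed at most once. Therefore a slot with exactly two live rounds pays at most twice. A slot with three live rounds pays at most once, and a slot with more never pays.

A jam contains at most one exposure, because exposed rounds are live. It follows that every non-pure slot ends with a nonnegative balance. A pure slot with $0$, $1$, $2$, $3$ or at least $4$ transmitters ends with at least $1.39$, $-1$, $-0.61$, $0.78$ or $1.39$, respectively.

Let $\Lambda_k$ be the $k$th elementary symmetric polynomial of $(z_c)_{c\in L(\omega)}$, and put $\Lambda=\Lambda_1$. The configurations $\omega+S$ contribute to the expected balance of slot $t$ at least

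$$\Pr(\omega)\big[1.39-\Lambda-0.61\Lambda_2+0.78\Lambda_3+1.39\Lambda_4+1.39\Lambda_5\big].$$

For $k\le5$ we have $(\Lambda-4z)_+^k\le k!\,\Lambda_k\le\Lambda^k$. The bracket is therefore at least $\varphi(\Lambda)-O(z(1+\Lambda^4))$, where

$$\varphi(\Lambda)=1.39-\Lambda-0.305\Lambda^2+0.13\Lambda^3+\tfrac{1.39}{24}\Lambda^4+\tfrac{1.39}{120}\Lambda^5 .$$

On $[0,1]$, $\varphi\ge0.085$. On $[1,\infty)$, $\varphi''\ge1$, while $\varphi(1.5)>0.023$ and $|\varphi'(1.5)|<0.04$. Hence $\varphi>0.02$ there. Since $\varphi$ has degree five, $\varphi(\Lambda)/(1+\Lambda^4)$ has a positive infimum on $[0,\infty)$.

For small enough $\varepsilon_0$, every slot thus has a nonnegative expected balance. Summing over slots proves (6). ∎

## Appendix C: Proof of (7)

We use an observer in the style of [11], who follows the system by querying coins. A coin is *pending* if it has been used but not queried. The observer will always know the type of each past slot and each solo sender. A terminal with a pending coin will have had no solo since using it, so its current action is a known function of that coin.

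In each slot, the observer queries, one at a time, the pending coins that affect whether their terminal transmits. It stops when it knows two transmitters or runs out of such coins. It then knows the type of the slot. A coin found to equal $1$ in this way is *discovered*.

If the slot is solo and its sender still has an earlier pending coin, the observer queries that coin too. Call this a *passive* query. Given all the answers so far, the unqueried coins remain independent with their original laws.

Condition on the answers before a slot, and take $\varepsilon_0\le1/4$. Let $\nu$ be the number of terminals that would transmit if all pending coins were $0$. We compare the expected number of discoveries with the probability that the slot is wasted.

**Case $\nu\ne1$.** At most two discoveries reveal a transmitter. The expected number that reveal silence is at most $2z$, since each such query would reveal a transmitter if answered by $0$. So at most $3$ discoveries are expected.

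If $\nu\ge2$, the slot is wasted with probability at least $1-2\varepsilon\ge1/2$. If $\nu=0$, let $\Lambda=\sum z_c$ over the coins that affect the slot. The solo probability is

$$\frac{\Lambda}{\prod(1+z_c)}\le\frac{\Lambda}{1+\Lambda+(\Lambda^2-z\Lambda)/2}\le\frac12 ,$$

so again the slot is wasted with probability at least $1/2$.

**Case $\nu=1$.** Let $\theta\le\varepsilon$ be the probability that this one terminal is silent, and $\beta$ the probability that some other terminal transmits. At most $\theta+2\beta$ discoveries are expected. The slot is wasted with probability at least $\theta+\beta-2\theta\beta\ge(\theta+\beta)/2$.

Summing over slots, the expected number of discoveries is at most $6\,\mathbb E[Z]$. A round with $uN\ge W$ has $(1-u^2)_+\le2\eta$. So discovered coins contribute at most $12\eta\,\mathbb E[Z]=0.003\,\mathbb E[Z]$ to (7).

The coin of any other completed double round is queried passively in slot $b$. The event that a coin is queried passively in a given slot does not depend on its value. If that value were $0$, the terminal's next round would have its first solo in that slot, and hence would have $x=u$.

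Since $(1-u^2)_+\le2|1-u|$, inequality (2) bounds the contribution of these rounds by $2z\,\mathbb E\sum|x-1|$, summed over all rounds with $f\le T$. By (2) again, this is at most $2z(1+z)\mathbb E[A]=O(\mathcal E)$. ∎

## References

[1] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012.

[2] I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh, and E. Modiano, "Scheduling policies for minimizing age of information in broadcast wireless networks," *IEEE/ACM Trans. Netw.*, vol. 26, no. 6, 2018.

[3] Z. Jiang, "Round-robin is provably near-optimal for minimizing age with HARQ over heterogeneous unreliable multiaccess channels," arXiv:2010.10861, 2020.

[4] S. K. Kaul and R. D. Yates, "Status updates over unreliable multiaccess channels," arXiv:1705.02521, 2017.

[5] X. Chen, K. Gatsis, H. Hassani, and S. Saeedi Bidokhti, "Age of information in random access channels," arXiv:1912.01473, 2019.

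[6] O. T. Yavascan and E. Uysal, "Analysis of slotted ALOHA with an age threshold," *IEEE J. Sel. Areas Commun.*, vol. 39, no. 5, 2021.

[7] Z. Jiang, B. Krishnamachari, S. Zhou, and Z. Niu, "Can decentralized status update achieve universally near-optimal age-of-information in wireless multiaccess channels?" arXiv:1803.08189, 2018.

[8] Y. Zhu, Y. Lin, Y.-H. Lo, K. W. Shum, and Y. Zhang, "Age of information in random access channels without feedback," arXiv:2612.03090, 2026.

[9] L. A. Goldberg, M. Jerrum, S. Kannan, and M. Paterson, "A bound on the capacity of backoff and acknowledgment-based protocols," *SIAM J. Comput.*, vol. 33, no. 2, 2004.

[10] N. Gladkov, "A strong FKG inequality for multiple events," *Bull. London Math. Soc.*, 2024; arXiv:2305.02653.

[11] M. L. Molle, "On the capacity of infinite population multiple access protocols," *IEEE Trans. Inf. Theory*, vol. 28, no. 3, 1982.
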